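# Restart complexity of the fixed point iteration in identifying bilinear and Wiener–Hammerstein models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The normalized alternating least squares iteration for bilinear models has been claimed to become a contraction as the number of data points tends to infinity. We show that persistent excitation does not ensure this, and we quantify the worst-case probability of reaching the true parameters in that limit. Let $M$ be the length of the iterated parameter vector and $\kappa$ a bound on the condition number of the regressor moment matrix. For a uniformly random start and large $M$, the $M$th root of this probability is of order $\kappa^{-1}$ for general bilinear models. It is of order $\kappa^{-3/4}$ for Wiener–Hammerstein models with stationary input and an FIR output block. Both orders are sharp up to absolute constants. For every data-independent initial distribution, some Wiener–Hammerstein model with white Gaussian input has success probability at most $(C\kappa^{-1/4})^{\lfloor M/2\rfloor-1}$. The constant $C$ is large, but an explicit example with $\kappa=409$ already fails from every start more than $45^\circ$ away from the true filter.

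**Keywords:** Bilinear models; Wiener–Hammerstein models; Fixed point; Basin of attraction; Kernel machine

## 1. Introduction

Bilinear models appear whenever two unknown parameter vectors multiply each other. A standard case in system identification is the Wiener–Hammerstein or LNL cascade, in which a static nonlinearity (N) lies between two linear filters (L). Such models are commonly fitted by solving for each vector in turn, as proposed by Narendra and Gallman [2].

Stoica [3] showed that this iteration can diverge. Bai and Li [4] analyzed a normalized version and proved one-step convergence for FIR Hammerstein models with i.i.d. input. Li, Wen and Zhang [1] considered general bilinear models and LNL models represented by a kernel machine. They assert that, with white noise and full-rank regressors, the iteration has the true parameter as its unique fixed point and converges to it as the data length tends to infinity.

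Related questions have been studied in low-rank matrix recovery. In rank one, spurious second-order critical points are absent below condition number 3 and can occur at 3 [5–7]; see [8] for recent extensions. The basic example in [5] makes stochastic gradient descent fail in about 12% of trials. Yalcin et al. [9] proved an exponentially small success probability for gradient methods on matrix completion instances, whose regressors are rank deficient. For independent Gaussian regressors, randomly initialized alternating least squares succeeds [10]. These results leave open how many restarts can be needed at a fixed condition number, and whether the structure of a dynamic system reduces that number.

In this paper we answer both questions in the infinite-data limit. Let $M\ge4$, let $\eta\in[0,1/2]$ be the required relative accuracy, and put

$$\nu=\max\{\eta,\kappa^{-1/2}\}.$$

For a uniformly random start, the worst-case success probability satisfies the following bounds, where $C$ is an absolute constant.

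| Models | Lower bound | Upper bound |
|---|---|---|
| General bilinear (Theorem 2.5) | $\big(\tfrac12\nu/\sqrt\kappa\big)^{M-1}$ | $\big(C\nu/\sqrt\kappa\big)^{M-3}$ |
| LNL, stationary input, FIR output block (Theorem 3.2) | $\big(\tfrac18\sqrt{\nu/\kappa}\big)^{M-1}$ if $M\ge1+\kappa/\nu$ | $\big(C\sqrt{\nu/\kappa}\big)^{M-3}$ |

Exact recovery, $\eta=0$, gives the exponents $1$ and $3/4$. The first upper bound holds for every data-independent initial distribution. Theorem 3.3 gives a weaker, but still exponential, bound for every such distribution in the LNL case. To our knowledge, these are the first exponential restart bounds for this iteration at a condition number independent of the dimension.

Section 2 treats general bilinear models and contains the main construction. Section 3 treats LNL systems. Section 4 gives an explicit example and discusses finite records, and Section 5 concludes.

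## 2. Bilinear models and basins of attraction

### 2.1. Bilinear models

Consider

$$y_i=b_*'\Psi^ia_*+v_i,\qquad i=1,\dots,N,\tag{1}$$

where $b_*\in\mathbb R^M$, $a_*\in\mathbb R^L$, and a prime denotes transposition. Coordinates are numbered from zero, $\iota_j$ is the $j$th coordinate vector, and $|\cdot|$ is the Euclidean norm. Angles are measured between lines. The additional linear term in [1] is estimated and subtracted before the iteration starts, so we omit it.

**Assumption 1.** The noise is i.i.d., centered, of finite variance, and independent of the regressors.

**Assumption 2.** The sequence $\Psi^i$ is stationary and ergodic. The second moment matrix $R$ of its entries satisfies $\rho_1I\le R\le\rho_2I$, with $\rho_1>0$ and $\rho_2/\rho_1\le\kappa$.

**Assumption 3.** $|b_*|=1$, the first nonzero entry of $b_*$ is positive, and $a_*\ne0$.

These conditions imply Assumptions 1–3 of [1] almost surely for large $N$. After scaling, we take $\rho_1=1$ and $|a_*|=1$. Write $Z=b_*a_*'$, and let $\langle\cdot,\cdot\rangle_R$ be the inner product that $R$ defines on $M\times L$ matrices. Then

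$$\|X\|_F^2\le\|X\|_R^2\le\kappa\|X\|_F^2.\tag{2}$$

We call $(R,Z)$ an *instance*. Every instance arises from (1) with i.i.d. Gaussian regressors.

Let $R_{jk}$ be the $L\times L$ block of $R$ belonging to rows $j$ and $k$ of $\Psi^i$. An instance is *Toeplitz* if $R_{jk}$ depends only on $j-k$.

### 2.2. Iterative identification algorithm

As $N\to\infty$, the mean squared residual converges, up to an additive constant, to

$$J(b,a)=\|ba'-Z\|_R^2.$$

Starting from a unit vector $b(0)$, the iteration is

$$a(k)=\arg\min_aJ(b(k),a),\qquad b(k+1)\propto\arg\min_bJ(b,a(k)),\tag{3}$$

with $b(k+1)$ normalized as in Assumption 3. A start *succeeds* if no minimizer vanishes and

$$\limsup_k\|b(k)a(k)'-Z\|_F\le\eta.$$

For any nonzero $a$ we have $\|ba'-Z\|_F\ge\sin\angle(a,a_*)$.

**Remark 1.** The text of [1] available to us ends at the update of $a$ in its Section 2.2. We use the standard least squares counterpart for $b$, and we specify the LNL representation in Section 3.1.

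The first lemma is an asymmetric analogue, up to constants, of the local guarantee in [6].

**Lemma 2.1.** *If one of the minimizations in (3) attains a value below $\nu^2$, the start succeeds.*

**Proof.** Let $Y_0,Y_1,\dots$ be the rank-one matrices produced from that minimization on, with costs $J_t$. Each is the $R$-orthogonal projection of $Z$ onto a subspace containing its predecessor. Hence

$$\|Y_{t+1}-Y_t\|_R^2=J_t-J_{t+1}\to0,\qquad \|Y_t\|_R^2=\|Z\|_R^2-J_t\ge1-J_0>0.$$

If $\nu=\eta$, the claim follows from (2).

Otherwise $J_0<1/\kappa$. Let $ba'$ be a limit point and put $E=ba'-Z$. Both normal equations hold in the limit, so $E$ is $R$-orthogonal to all matrices $bx'$ and $ya'$. Modulo their span, $E=-Z_\perp$, where $Z_\perp$ is $Z$ with its columns projected onto $b^\perp$ and its rows onto $a^\perp$. Also

$$\|Z_\perp\|_F=\sin\angle(b,b_*)\sin\angle(a,a_*)\le\|E\|_F^2.$$

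Therefore $J=\|E\|_R^2=-\langle Z_\perp,E\rangle_R\le\sqrt\kappa\,J^{3/2}$. Since $J<1/\kappa$, we get $J=0$. ∎

**Lemma 2.2.** *Let $b$ be uniform on the unit sphere, $M\ge4$ and $0<s\le1$. For any unit vector $e$ and any orthogonal projector $\Pi$ of rank $M-3$,*

$$\frac{s^{M-1}}{\sqrt{2M}}\le\Pr\{\sin\angle(b,e)<s\}\le s^{M-1},\qquad \Pr\{|\Pi b|<s\}\le(2s)^{M-3}.$$

**Proof.** The squared quantities have laws $\mathrm{Beta}(\frac{M-1}2,\frac12)$ and $\mathrm{Beta}(\frac{M-3}2,\frac32)$. In their densities use $(1-t)^{-1/2}\ge1$ and $(1-t)^{1/2}\le1$, together with $\Gamma(x+\frac12)\le\sqrt x\,\Gamma(x)$. This gives the lower bound and the bound $\sqrt M s^{M-3}\le(2s)^{M-3}$. The remaining bound holds because $\mathrm{Beta}(\alpha,\frac12)$ stochastically dominates $\mathrm{Beta}(\alpha,1)$. ∎

All our examples use the following reduction.

**Lemma 2.3.** *Let $Z=e\iota_0'$ with $|e|=1$. Let $\|X\|_R^2=\|X\|_F^2+Q(X)$, where $Q$ is a positive semidefinite quadratic form with $Q(Z)=0$. If $e'b(0)=0$, then $a(0)=0$. Otherwise (3) is, up to nonzero scalar factors, alternating minimization of*

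$$\varphi(b,a)=\|ba'\|_R^2\quad\text{subject to}\quad e'b=1,\ a_0=1.$$

**Proof.** Since $Z$ is in the kernel of $Q$, we have $J=\varphi-2(e'b)a_0+1$. For fixed $b$, write $\varphi=a'Ha$ with $H>0$. The minimizer of $J$ is $(e'b)H^{-1}\iota_0$, and the constrained minimizer of $\varphi$ is a multiple of $H^{-1}\iota_0$. The same argument applies to $b$. ∎

### 2.3. A family of trapped iterations

**Proposition 2.4.** *Let $M\ge4$, $0<\varepsilon\le1$ and $\kappa\ge C_1^2/\varepsilon^2$, where $C_1=2\cdot10^9$. There is an orthogonal projector $\Pi_2$ of rank $M-3$, and there are*

*(a) a Toeplitz instance with $L=3$ and threshold $\theta_*=2\cdot10^4\sqrt{\varepsilon/\kappa}$,*

*(b) an instance with $L=M+3$ and threshold $\theta_*=2\cdot10^5\varepsilon/\sqrt\kappa$,*

*such that the following holds. If $|\Pi_2b(0)|\ge\theta_*$, then either $a(0)=0$, or $\sin\angle(a(k),a_*)\ge2\varepsilon/3$ for every $k$.*

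In the construction, a small component of $b$ in the range of $\Pi_2$ activates a wrong coordinate of $a$. This pulls $b$ to a false position, where another coordinate of $a$ holds it.

**Proof.** *Step 1: Toeplitz building blocks.* Define

$$e_j=M^{-1/2},\qquad g_j=\sqrt{2/M}\,\cos\frac{(2j+1)\pi}M,$$

$$\Pi_0=ee',\qquad(\Pi_1)_{jk}=\frac2M\cos\frac{2\pi(j-k)}M,\qquad\Pi_2=I-\Pi_0-\Pi_1.$$

These are mutually orthogonal Toeplitz projectors of ranks $1$, $2$ and $M-3$. The vector $g$ is a unit vector in the range of $\Pi_1$. Put

$$\Delta_{jk}=\sqrt2\left(\frac1M\cos\frac\pi M-\sin\frac\pi M\,\sin\frac{2\pi|j-k|}M\right).$$

The identity

$$2\sin\frac\pi M\sum_{k=0}^j\sin\frac{2\pi k}M=\cos\frac\pi M-\cos\frac{(2j+1)\pi}M,$$

applied at $j$ and at $M-1-j$, gives $\Delta e=g$. The second term of $\Delta$ has Frobenius norm at most $\pi$. Thus $|p'\Delta p|\le\pi|p|^2$ for $p\perp e$.

Let $\delta=\varepsilon/1000$, and define the Toeplitz matrix

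$$S=\Pi_0-\Delta/\delta+(1+\pi\delta)(I-\Pi_0)/\delta^2.$$

For $b=\beta e+p$ with $p\perp e$,

$$b'Sb=|\beta g-p/\delta|^2+p'Dp/\delta\le2\beta^2+3|p|^2/\delta^2.\tag{4}$$

Here $D$ is the compression of $\pi I-\Delta$ to $e^\perp$, so $0\le D\le2\pi I$.

*Step 2: The instance.* Set $\lambda=100$, $\mu=2\cdot10^5$ and $h=\kappa/(4\cdot10^6)$. Then $h\delta^2\ge3\cdot10^5$.

Let $\sigma=0$ in case (a) and $\sigma=1$ in case (b). Denote the columns of $X$ by $X_l$, and in case (b) let $X_+$ consist of the last $M$ columns. Apply Lemma 2.3 with

$$Q(X)=\mu|\Pi_1(X_0-X_1/\delta)|^2+h|\Pi_2(X_0-X_2)|^2+\lambda\sum_{l\ge1}X_l'SX_l+\sigma|\sqrt h\,\Pi_2X_0-X_+'e|^2.$$

For $\sigma=0$ this instance is Toeplitz. In both cases its largest eigenvalue is at most

$$1+\mu(1+\delta^{-2})+2h+300\delta^{-2}+(h+1)\le4h.$$

Write $a=(1,\delta x,q,z)$, with $z=0$ in case (a). Put

$$t^2=x^2+\frac{q^2+|z|^2}{\delta^2},\qquad \theta_i=|\Pi_ib|,\qquad m=|b|^2+\lambda b'Sb.$$

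Then $\tan\angle(a,a_*)=\delta t$, and

$$\varphi=|b|^2+\delta^2t^2m+\mu(1-x)^2\theta_1^2+h(1-q)^2\theta_2^2+\sigma|\sqrt h\,\Pi_2b-\beta z|^2.$$

The update of $a$, which does not depend on the scale of $b$, is

$$x=\frac{\mu\theta_1^2}{\mu\theta_1^2+\delta^2m},\qquad q=\frac{h\theta_2^2}{h\theta_2^2+m},\qquad z=\frac{\sigma\beta\sqrt h\,\Pi_2b}{\beta^2+m}.\tag{5}$$

*Step 3: The update of $b$.* We claim that if $a$ is given by (5) and

$$G:=\frac{1+\mu(1-x)^2}{\lambda t^2}\le\frac13,\tag{6}$$

then the next $b=e+\delta y$, with $y\perp e$, satisfies $|y-g|<0.45$.

By (4), the normal equation on $e^\perp$ is $(I+V)y=g+r$, where

$$V=\delta D+\frac{(1+\delta^2t^2)I+\mu(1-x)^2\Pi_1+h((1-q)^2+\sigma)\Pi_2}{\lambda t^2},\qquad r=\frac{\sigma\sqrt h\,z}{\delta\lambda t^2}.$$

Thus $y-g=(I+V)^{-1}(r-Vg)$. We have $V\ge0$ and

$$|Vg|\le2\pi\delta+\delta^2/\lambda+G\le0.01+\tfrac13.$$

If $\sigma=1$, then $r$ lies in the range of $\Pi_2$ and $V\ge h\Pi_2/(\lambda t^2)$. Consequently

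$$|(I+V)^{-1}r|^2\le r'(I+V)^{-1}r\le\frac{\lambda t^2|r|^2}h=\frac{|z|^2}{\delta^2\lambda t^2}\le\frac1{100}.$$

Adding the two contributions proves the claim.

*Step 4: Starts that satisfy (6).* Let $|b|=1$. By (4),

$$m\le201+300(\theta_1^2+\theta_2^2)/\delta^2.$$

Since $0\le x\le1$, condition (6) holds whenever $t\ge80$. There are three cases.

(i) Suppose $\theta_1\ge\max\{\delta/3,\theta_2\}$. Then $\delta^2m\le2409\theta_1^2$, so $(1-x)/x\le1/80$. It follows that $t\ge x\ge0.98$ and $G\le(1.03+31.25)/100<1/3$.

(ii) Suppose (i) fails and $\theta_2^2\ge10^5\delta/h$. Failure of (i) gives $m\le235+600\theta_2^2/\delta^2$. Hence

$$1/q\le2+235/(h\theta_2^2)\le0.005/\delta,$$

and $t\ge q/\delta\ge200$.

(iii) Suppose (i) and (ii) fail, $\sigma=1$, and $\theta_2\ge10^5\delta/\sqrt h$. Then $\theta_2^2\le\delta^3/3$ and $\theta_1<\delta/3$. Thus $|\beta|\ge0.99$ and $m\le236$. By (5), $t\ge|z|/\delta\ge400$.

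These cases cover every start with $\theta_2\ge\theta_*$.

If $b=e+\delta y$ and $|y-g|\le1/2$, then $|\Pi_1y|\ge1/2\ge|\Pi_2y|$ and $|b|\le1.01$. After normalization, $b$ is in case (i). Step 3 and induction now give $t\ge0.98$ at every iteration.

*Step 5: Rescaling.* Let $\Lambda=\mathrm{diag}(1,10^{-3},\dots,10^{-3})$, and replace the norm by $1000\|X\Lambda\|_R$. The new norm satisfies (2), and the Toeplitz property is preserved. Since $Z\Lambda=Z$, the iterates $b(k)$ are unchanged, while $a(k)$ becomes $\Lambda^{-1}a(k)$. Hence $\tan\angle(a(k),a_*)\ge0.98\varepsilon$, and the sine is at least $2\varepsilon/3$. ∎

### 2.4. The worst-case success probability

**Theorem 2.5.** *Let $M\ge4$, $\kappa\ge1$ and $0\le\eta\le1/2$.*

*(a) On every instance, a uniform start succeeds with probability at least $(\frac12\nu/\sqrt\kappa)^{M-1}$.*

*(b) For every distribution of $b(0)$, there is an instance with $L=M+3$ on which the success probability is at most $(C\nu/\sqrt\kappa)^{M-3}$.*

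**Proof.** (a) For unit $b$ we have $J(b,(b'b_*)a_*)\le\kappa\sin^2\angle(b,b_*)$. Apply Lemmas 2.1 and 2.2 with $s=\nu/\sqrt\kappa$, and use $\sqrt{2M}\le2^{M-1}$.

(b) For $\kappa<C_1^2$, the bound exceeds one if $C$ is large enough. Otherwise use Proposition 2.4(b) with

$$\varepsilon=\max\{2\eta,C_1\kappa^{-1/2}\}\le C_1\nu.\tag{7}$$

Then $\varepsilon\le1$ and $2\varepsilon/3>\eta$.

For an orthogonal matrix $O$, consider the instance with norm $\|O'X\|_R$ and true matrix $OZ$. Success requires $|\Pi_2O'b(0)|<\theta_*$. If $O$ is Haar distributed and independent of $b(0)$, then $O'b(0)$ is uniform. By Lemma 2.2, the average probability of this event is at most $(2\theta_*)^{M-3}$. Some fixed $O$ therefore satisfies the bound. ∎

## 3. LNL Wiener–Hammerstein systems

### 3.1. Representation as bilinear models

Let $U_i=(u_i,\dots,u_{i-n+1})'$ be a window of the input. Expanding the first linear block and the nonlinearity jointly in functions $\psi_l$ gives

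$$y_i=\sum_{j=0}^{M-1}b_{*j}\sum_{l=0}^{L-1}a_{*l}\psi_l(U_{i-j})+v_i.\tag{8}$$

This is (1) with $\Psi^i_{jl}=\psi_l(U_{i-j})$. For a stationary input, the instance is Toeplitz.

For the converse we use the positive definite kernel $\sinh(c'U)$, with normalized sections

$$\psi_l(U)=\exp(-|c_l|^2/2)\sinh(c_l'U).\tag{9}$$

When $a_*=\iota_0$, system (8) is exactly an LNL cascade. It consists of the FIR filter $c_0$, a multiple of $\sinh$, and the FIR filter $b_*$.

**Lemma 3.1.** *Let $R$ be block Toeplitz with $I\le R\le\kappa I$, and let the input be i.i.d. standard Gaussian. There are a finite window length and centers $c_0,\dots,c_{L-1}$ for which (8)–(9) has moment matrix $\kappa^{-3/2}R$.*

**Proof.** We first show that every positive definite block Toeplitz matrix $\Sigma$ is the covariance of $(c_l'U_{i-j})_{j,l}$ for some centers.

Extend the centers by zero. The realizable matrices have entries

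$$\sum_\tau c_l(\tau-j)c_{\tilde l}(\tau-k).$$

They form a convex cone, because concatenating two families of centers with $M$ zeros between them adds their matrices.

A Gaussian vector with covariance $\Sigma$ has the same law on its first and last $M-1$ blocks. It therefore extends, as a Markov chain of order $M-1$, to a stationary sequence $\chi_\tau$ with $\mathrm E\,\chi_{\tau-j}\chi_{\tau-k}'=\Sigma_{jk}$. Choose $c_l(\tau)=\chi_{\tau,l}/\sqrt n$ for $0\le\tau<n$. The expectation of the realized matrix has blocks $(1-|j-k|/n)\Sigma_{jk}$.

Letting $n\to\infty$ shows that the closure of the cone contains every positive definite block Toeplitz matrix. These matrices form an open subset of the symmetric block Toeplitz matrices. A finite-dimensional convex set has the same interior as its closure, so they are all realizable.

Now put $\gamma=\kappa^{-3/2}$ and $\Sigma=\operatorname{arsinh}(\gamma R)$, applied entrywise. Each row of $R$ has norm at most $\kappa$, and $|\operatorname{arsinh}s-s|\le|s|^3/6$. Thus each absolute row sum of $\Sigma-\gamma R$ is at most $\gamma^3\kappa^3/6=\gamma/6$. It follows that $\Sigma>0$, and we choose centers realizing it.

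For centered jointly Gaussian $x,y$,

$$\mathrm E[\sinh x\sinh y]=\exp\big((\mathrm Ex^2+\mathrm Ey^2)/2\big)\sinh(\mathrm Exy).$$

Hence the features (9) have moment matrix $\sinh\Sigma=\gamma R$, entrywise. ∎

The factor $\kappa^{-3/2}$ affects neither the iteration nor the condition number. So every Toeplitz instance with $a_*=\iota_0$ comes from an LNL system with white Gaussian input.

### 3.2. Uniformly random starts

**Theorem 3.2.** *Let $M\ge4$, $\kappa\ge1$ and $0\le\eta\le1/2$, and let $b(0)$ be uniform.*

*(a) If $M\ge1+\kappa/\nu$, every Toeplitz instance has success probability at least $(\frac18\sqrt{\nu/\kappa})^{M-1}$.*

*(b) Some LNL system (8)–(9), with white Gaussian input, $L=3$ and condition number at most $\kappa$, has success probability at most $(C\sqrt{\nu/\kappa})^{M-3}$.*

**Proof.** (a) Condition on a value of $\angle(b(0),b_*)$ whose sine is below $s=\frac14\sqrt{\nu/\kappa}$. Rescale the start to $b=b_*+p$. Then $p$ is uniform on a sphere in $b_*^\perp$, and $|p|\le\frac13\sqrt{\nu/\kappa}$.

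Write $R(x,y)=\sum_{j,k}x_jy_kR_{jk}$ and $d=a(0)-a_*$. The normal equation is

$$R(b,b)d=-\omega,\qquad\omega=R(b_*,p)a_*+R(p,p)a_*.$$

The second term of $\omega$ has norm at most $\kappa|p|^2\le\nu/9$. The first term is $\sum_kp_kw_k$, where $w_k=\sum_jR_{jk}b_{*j}a_*$.

Here the Toeplitz structure enters. Since $R_{jk}=R_{M-1-k,M-1-j}$, the matrix whose $(k,j)$ block is $R_{jk}$ is $R$ with the order of its blocks reversed. Its norm is at most $\kappa$. Therefore $\sum_k|w_k|^2\le\kappa^2$, and

$$\mathrm E\Big|\sum_kp_kw_k\Big|^2\le\frac{\kappa^2|p|^2}{M-1}\le\frac{\nu^2}9.$$

By Markov's inequality, with conditional probability at least $1/2$,

$$|\omega|\le(\sqrt2/3+1/9)\nu<0.6\nu.$$

Since $R(b,b)\ge I$, both $|d|$ and $\|bd'\|_R$ are at most $|\omega|$. On this event $a(0)\ne0$, and

$$J(b_*,a(0))^{1/2}=\|b_*d'\|_R\le\|bd'\|_R+\|pd'\|_R\le(1+\sqrt\kappa|p|)|\omega|<0.8\nu.$$

The next update of $b$ attains a cost below $\nu^2$, so Lemma 2.1 applies. By Lemma 2.2, the success probability is at least $s^{M-1}/\sqrt{8M}\ge(s/2)^{M-1}$.

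(b) For $\kappa<C_1^2$, take $R=I$ and $C$ large. Otherwise combine Proposition 2.4(a), the choice (7), and Lemmas 2.2 and 3.1. ∎

**Remark 2.** The proof explains the exponent $3/4$. Invariance under time reversal makes the first-order effect of a random error $p$ negligible for long filters. The second-order effect has size $\kappa|p|^2$, and exact recovery is guaranteed once it falls below a constant times $\kappa^{-1/2}$. Proposition 2.4(a) shows that both estimates are attained in one system.

### 3.3. Arbitrary initial distributions

In Theorem 3.2(b), the true filter is a moving average, which a user might guess. Rotating it would destroy the Toeplitz structure. The next theorem instead hides it in a family of dimension about $M/2$.

**Theorem 3.3.** *Let $M\ge4$, $\kappa\ge1$ and $\eta\le1/2$. For every distribution of $b(0)$, some LNL system (8)–(9), with white Gaussian input, $L=2$ and condition number at most $\kappa$, has success probability at most*

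$$(C\kappa^{-1/4})^{\lfloor M/2\rfloor-1}.$$

**Proof.** We may assume $h:=\kappa/5\ge10^8$, since otherwise the bound is trivial for large $C$. Put $\ell=M-1$ and $d=\lfloor M/2\rfloor-1$. Let $E_s$ have ones where $|j-k|=s$ and zeros elsewhere.

*Step 1: A family of filters.* Define

$$P_\xi(\zeta)=1+\sum_{j=1}^d\xi_j\zeta^j,\qquad \mathcal K=\Big\{\xi\in\mathbb R^d:\max_{|\zeta|=1}|P_\xi(\zeta)-1|\le\tfrac1{10}\Big\}.$$

Parseval's identity gives $|\xi|\le1/10$ on $\mathcal K$. Let $p=(1,\xi,0,\dots,0)'\in\mathbb R^M$, let $\tilde p$ be its reversal, and set

$$e=e_\xi=(p+\tilde p)/|p+\tilde p|.$$

The vectors $p$ and $\tilde p$ have disjoint supports because $2d<\ell$. Such symmetrized predictors are familiar from the split Levinson algorithm [11].

Let $T$ be the symmetric Toeplitz matrix with symbol $|P_\xi|^{-2}$. Then $\|T-I\|\le1/4$. Since $1/P_\xi$ is analytic on the closed unit disk and equals $1$ at zero, we have $Tp=\iota_0$ and $T\tilde p=\iota_\ell$. Thus $K=T-E_\ell$ satisfies $Ke=0$.

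The eigenvalues of $I-E_\ell$ are $0,1,\dots,1,2$. By Weyl's inequality, the eigenvalues of $K$ on $e^\perp$ lie in $[3/4,9/4]$.

Next let $F=I-E_{\ell-1}$, so that

$$b'Fb=(b_0-b_{\ell-1})^2+(b_1-b_\ell)^2+\sum_{1<j<\ell-1}b_j^2.$$

We have $0\le F\le2I$, and $F$ annihilates $f=\iota_0+\iota_1+\iota_{\ell-1}+\iota_\ell$. Moreover,

$$e'Fe\ge\frac{(1-\xi_1)^2}{1+|\xi|^2}\ge0.8,\qquad \frac{|f|^2}{(e'f)^2}=\frac{2(1+|\xi|^2)}{(1+\xi_1)^2}\le2.5.$$

*Step 2: The iteration.* Apply Lemma 2.3 with $\lambda=100$ and

$$Q(X)=h(X_0-X_1)'K(X_0-X_1)+\lambda X_1'FX_1.\tag{10}$$

This instance is Toeplitz, with largest eigenvalue at most $201+4.5h\le\kappa$. Write $a=(1,1/(1+w))$. The update of $a$ is

$$w=\frac{|b|^2+\lambda b'Fb}{h\,b'Kb}.\tag{11}$$

The update of $b$ minimizes

$$\big(1+(1+w)^2\big)|b|^2+hw^2b'Kb+\lambda b'Fb\quad\text{subject to }e'b=1.\tag{12}$$

Put $\theta=17h^{-1/4}\le0.17$. If $\sin\angle(b,e)\ge\theta$, then (11) gives $w\le h^{-1/2}$. Testing (12) at $f/(e'f)$ shows that its minimum is at most $11$. The next $b$ therefore has $b'Fb\le0.11$ and $|b|^2\le5.5$. Hence

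$$|b-e|\ge(\sqrt{0.8}-\sqrt{0.11})/\sqrt2>0.39,$$

and $\sin\angle(b,e)>0.36>\theta$. By induction, $w\le h^{-1/2}$ at every step, and the error stays above $0.7$. Thus success requires $\sin\angle(b(0),e_\xi)<\theta$.

*Step 3: Averaging over the family.* The sine of the angle is a metric on lines. For $\xi,\tilde\xi\in\mathcal K$,

$$\sin\angle(e_\xi,e_{\tilde\xi})=\sin\angle\big((1,\xi),(1,\tilde\xi)\big)\ge|\xi-\tilde\xi|/1.01.$$

So, for a fixed start, the values of $\xi$ that permit success lie in a ball of radius $3\theta$.

We also have $\mathrm{vol}\,\mathcal K\ge(c/\sqrt d)^d$ for an absolute $c>0$. Estimates of this kind go back to Kashin [12], and we include a proof.

By Bernstein's inequality, the maximum of $|P_\xi-1|$ on the circle is at most twice its maximum on $8d$ equally spaced points. Bounding the real and imaginary parts at these points by $1/30$ defines $16d$ symmetric slabs whose intersection lies in $\mathcal K$.

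Give $\xi$ the law $\mathcal N(0,I/(900d))$. Each slab has probability at least $2/3$. Šidák's inequality [13] states that the centered Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. Thus $\mathcal K$ has probability at least $(2/3)^{16d}$. The density is at most $(900d/2\pi)^{d/2}$, which proves the volume bound.

A ball of radius $3\theta$ has volume at most $(13\theta/\sqrt d)^d$. For $\xi$ uniform on $\mathcal K$, the average success probability is therefore at most $(13\theta/c)^d$. Some $\xi$ satisfies this bound, and Lemma 3.1 realizes its instance. ∎

**Remark 3.** Theorems 2.5(b) and 3.3 also cover deterministic lists of starts. Apply them to the uniform distribution on the list. If the list is shorter than the reciprocal of the bound, all its starts fail on a single system.

## 4. An explicit example

Let $M\ge4$ and use (10) with

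$$K=I-E_\ell,\qquad F=I-E_{\ell-1},\qquad h=100,\qquad\lambda=4.$$

The true filter is $e=(\iota_0+\iota_\ell)/\sqrt2$, and the condition number is at most $409$. By Lemma 3.1, this is an LNL system with white Gaussian input and two kernel functions.

Put $g=(\iota_1+\iota_{\ell-1})/\sqrt2$. The plane spanned by $e$ and $g$ is invariant under $K$ and $F$, so every update of $b$ has the form $e+tg$. Equations (11)–(12) become

$$t=\frac4{5+(1+w)^2+100w^2},\qquad w^+=\frac{1+t^2+4(1-t)^2}{100t^2}.\tag{13}$$

If $0\le w\le1/5$, then $3/8<t\le2/3$ and $w^+<173/900<1/5$. The map $w\mapsto w^+$ is continuous and increasing on this interval. Its orbits therefore converge, and their limits are fixed points with $b\ne\pm e$.

Any start at least $45^\circ$ from $e$ either breaks down immediately or has $w\le9/50$, by (11). In the latter case the relative error never falls below $5/\sqrt{61}>0.64$. By Lemma 2.2, a uniform start succeeds with probability at most

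$$2^{-(M-1)/2},$$

which is below $10^{-6}$ for $M=41$. In particular, Assumptions 1–3 of [1] imply neither uniqueness of the fixed point nor convergence to the true parameter.

**Remark 4 (finite noisy records).** Each construction has a compact set of directions, disjoint from $e^\perp$, that the iteration maps into its interior. The sets are:

- $\{|y-g|\le1/2\}$ in Proposition 2.4;
- $\{\sin\angle(b,e)\ge\theta,\ \tan\angle(b,e)\le3\}$ in Theorem 3.3;
- $\{w\le1/5,\ \tan\angle(b,e)\le1\}$ in this section.

Every trapped start enters that interior in one step, and on the set $\sin\angle(a,a_*)>\eta$. The empirical moments converge almost surely, so the empirical updates converge uniformly on the set and at the start. Each such start is therefore trapped for all sufficiently large $N$. If $b(0)$ has a density, dominated convergence shows that all our upper bounds also hold for the limit superior, as $N\to\infty$, of the finite-record success probability.

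## 5. Conclusion

Persistent excitation with ratio $\kappa$ guarantees only an exponentially small basin for the fixed point iteration. For uniform starts, infinite data and large $M$, the worst-case number of restarts for exact recovery grows by a factor of order $\kappa$ per coordinate in general bilinear models. For LNL systems with stationary input and an FIR output block, the factor is of order $\kappa^{3/4}$.

These are worst-case statements about data-independent choices of $b(0)$. The kernel centers are specially chosen, their window may be long, and the absolute constants in the upper bounds are large. The identification problem itself remains tractable, since the overparametrized two-stage estimate [14] is consistent under the same assumptions. For the best data-independent distribution on LNL systems, Theorems 3.2 and 3.3 place the exponent of $\kappa$ between $1/8$ and $3/4$. Its exact value remains open.

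## References

[1] G. Li, C. Wen, A. Zhang, Fixed point iteration in identifying bilinear models, Systems Control Lett. 83 (2015) 28–37.

[2] K.S. Narendra, P.G. Gallman, An iterative method for the identification of nonlinear systems using a Hammerstein model, IEEE Trans. Automat. Control 11 (1966) 546–550.

[3] P. Stoica, On the convergence of an iterative algorithm used for Hammerstein system identification, IEEE Trans. Automat. Control 26 (1981) 967–969.

[4] E.-W. Bai, D. Li, Convergence of the iterative Hammerstein system identification algorithm, IEEE Trans. Automat. Control 49 (2004) 1929–1940.

[5] R.Y. Zhang, C. Josz, S. Sojoudi, J. Lavaei, How much restricted isometry is needed in nonconvex matrix recovery?, NeurIPS (2018), arXiv:1805.10251.

[6] R.Y. Zhang, S. Sojoudi, J. Lavaei, Sharp restricted isometry bounds for the inexistence of spurious local minima in nonconvex matrix recovery, J. Mach. Learn. Res. 20 (2019), arXiv:1901.01631.

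[7] H. Zhang, Y. Bi, J. Lavaei, General low-rank matrix optimization: geometric analysis and sharper bounds, NeurIPS (2021), arXiv:2104.10356.

[8] A.D. McRae, R.Y. Zhang, Sharp recovery and landscape guarantees for the nonconvex matrix LASSO, arXiv:2604.19381 (2026).

[9] B. Yalcin, H. Zhang, J. Lavaei, S. Sojoudi, Factorization approach for low-complexity matrix completion problems: exponential number of spurious solutions and failure of gradient methods, AISTATS (2022), arXiv:2110.10279.

[10] K. Lee, D. Stöger, Randomly initialized alternating least squares: fast convergence for matrix sensing, SIAM J. Math. Data Sci. 5 (2023), arXiv:2204.11516.

[11] P. Delsarte, Y. Genin, The split Levinson algorithm, IEEE Trans. Acoust. Speech Signal Process. 34 (1986) 470–478.

[12] B.S. Kashin, On certain properties of the space of trigonometric polynomials with the uniform norm, Trudy Mat. Inst. Steklov. 145 (1980) 111–116.

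[13] Z. Šidák, Rectangular confidence regions for the means of multivariate normal distributions, J. Amer. Statist. Assoc. 62 (1967) 626–633.

[14] E.-W. Bai, An optimal two-stage identification algorithm for Hammerstein–Wiener nonlinear systems, Automatica 34 (1998) 333–338.
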